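# Sparse Regression and the Angle of the Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $y=X\beta+w$, where $X\in\mathbb R^{n\times d}$ is arbitrary, $\beta$ is $k$-sparse, and $w\sim N(0,\sigma^2I_n)$. Let $\theta$ be the angle between the span of the columns in $\operatorname{supp}(\beta)$ and the span of the other columns. We give a polynomial-time estimator with prediction error $O(\sigma^2k\log d/(n\sin^2\theta))$. The bound contains no restricted eigenvalue and no condition number: both sets of columns may be arbitrarily collinear internally, and the design, the support and the coefficients are all worst-case. For constant $\theta$ and $k\le d^{0.99}$, this is the minimax rate.

The bound follows from an oracle inequality that holds for every design and every mean vector, and that extends the guarantee of hard thresholding from orthonormal bases to arbitrary ones. The estimator is a single semidefinite program. We obtain the same rate for Gaussian designs with $n\ll d$ when the covariance is approximately known. Finally, we show that Buhai's restricted normalized orthogonality condition is by itself sufficient for polynomial-time regression, at a cost quasi-polynomial in $k$.

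## 1 Introduction

In sparse linear regression one observes a design $X\in\mathbb R^{n\times d}$ and responses
$$y=X\beta+w,\qquad w\sim N(0,\sigma^2I_n),\tag{1}$$
where $\sigma>0$ and the secret $\beta$ has at most $k$ non-zero entries. An estimate $\hat\beta$ is judged by its prediction error $\frac1n\|X\hat\beta-X\beta\|^2$. Exhaustive search over supports makes this error $O(\sigma^2k\log d/n)$ on every design [RWY11]. The central algorithmic question is which designs allow this *fast rate* in polynomial time.

**Lasso.** Let $S=\operatorname{supp}(\beta)$, and normalize the columns to have norm $\sqrt n$. Two kinds of collinearity hurt Lasso. Collinearity *inside* $S$ is measured by the smallest eigenvalue $\lambda_{\min}$ of $\frac1nX_S^\top X_S$. Collinearity *between* $S$ and $S^c$ is measured by the angle $\theta$ between the two column spans. The restricted eigenvalue (RE) constant is at least $\lambda_{\min}\sin^2\theta$ (see, e.g., [KY10]), so Lasso has error
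$$O\!\left(\frac{\sigma^2k\log d}{\lambda_{\min}\cdot\sin^2\theta\cdot n}\right).\tag{2}$$

Buhai [Buh25] showed that it is enough to control the angle between *sparse* combinations of columns. He deduced that if $X_S$ is randomly rotated against $X_{S^c}$, then Lasso has error $O(\sigma^2k\log d/(\lambda_{\min}n))$, whatever the correlations inside $S^c$.

This leaves the correlations inside $S$. They play no role in the statistical problem, since a change of basis inside $S$ does not change the set of possible signals $X_S\beta_S$. But they are a real obstacle for Lasso. Zhang, Wainwright and Jordan [ZWJ17] give a block-diagonal design, with $k=2$ and $\theta=\pi/2$, on which every convex coordinate-separable penalty has error $\Omega(1/\sqrt n)$.

We show that a different polynomial-time estimator achieves (2) with the factor $\lambda_{\min}$ deleted.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. For $S\subseteq[d]$, the matrix $X_S$ consists of the columns indexed by $S$, and $V_S$ is their span. The letter $C$ denotes absolute constants that may change from line to line. As is customary, we treat semidefinite programs as solved exactly.

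### 1.1 Main result: the angle alone suffices

**Definition 1.1 (Angle of a set).** For $S\subseteq[d]$, define $\theta_S(X)\in[0,\pi/2]$ by
$$\cos\theta_S(X)=\max\{\langle u,v\rangle: u\in V_S,\ v\in V_{S^c},\ \|u\|,\|v\|\le1\}.$$
If $\theta_S(X)>0$, let $P_S$ be the linear map that is the identity on $V_S$ and vanishes on $V_{S^c}$ and on $V_{[d]}^\perp$.

When $X_S\ne0$, an equivalent definition is
$$\sin\theta_S(X)=\min_{z:\,X_Sz_S\ne0}\frac{\|Xz\|}{\|X_Sz_S\|}.\tag{3}$$
In particular $\|P_S\|\le1/\sin\theta_S(X)$. If $X$ has full column rank, then $P_Sy$ is the fit obtained by keeping the least squares coefficients in $S$ and setting the others to zero. Our main result competes with all such rules at once.

**Theorem 1.2 (Main result).** *Let $X\in\mathbb R^{n\times d}$ and $\mu\in\mathbb R^n$ be arbitrary. Let $y=\mu+w$, where $w\sim N(0,\Gamma)$ and $\Gamma\preceq\sigma^2I_n$. There is a polynomial-time algorithm that, given $X,y,\sigma$ and $\varepsilon,\delta\in(0,1]$, outputs $\hat\beta$ such that with probability at least $1-\delta$,*
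$$\|X\hat\beta-\mu\|^2\le\min_{S:\,\theta_S(X)>0}\left\{(1+\varepsilon)\,\|\mu-P_S\mu\|^2+\frac C\varepsilon\cdot\frac{\sigma^2|S|\log(4d/\delta)}{\sin^2\theta_S(X)}\right\}.$$

If $\mu=X\beta$ and $\operatorname{supp}(\beta)\subseteq S$, then $P_S\mu=\mu$. This gives the following.

**Corollary 1.3 (Main result for sparse secrets).** *In model (1), with probability at least $1-\delta$, every $S\supseteq\operatorname{supp}(\beta)$ satisfies*
$$\frac1n\|X\hat\beta-X\beta\|^2\le C\,\frac{\sigma^2|S|\log(4d/\delta)}{n\sin^2\theta_S(X)}.$$

The algorithm knows neither the sparsity nor the angle. Since $S$ may be larger than the support, a few irrelevant columns close to the relevant ones can be absorbed into $S$. For constant angle and $k\le d^{0.99}$ the rate is optimal, because orthogonal designs already force error $\Omega(\sigma^2k\log(d/k)/n)$ [RWY11].

For a random design, only the population angle matters. This allows $n\ll d$.

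**Corollary 1.4 (Main result for Gaussian designs).** *In model (1), let the rows of $X$ be i.i.d. $N(0,\Sigma)$ and independent of $w$, where $\Sigma\succ0$. Let $S\supseteq\operatorname{supp}(\beta)$ have size $k\ge1$, and let $\theta=\theta_S(\Sigma^{1/2})$. Suppose we are given $\delta$, an integer $T\ge1$, and a matrix $\tilde\Sigma\succ0$ with*
$$\|\tilde\Sigma^{-1/2}\Sigma\tilde\Sigma^{-1/2}-I\|\le(\sin\theta)/100.$$
*Put $\ell=\log(8dT/\delta)$. If $n\ge CTk\ell/\sin^2\theta$, then a polynomial-time algorithm outputs $\hat\beta$ such that with probability at least $1-\delta$,*
$$\|\hat\beta-\beta\|_\Sigma^2\le C\,\frac{\sigma^2k\ell}{n\sin^2\theta}+2^{1-T}\|\beta\|_\Sigma^2 .$$

Here $\cos\theta$ is the largest canonical correlation between the covariates in $S$ and the rest. The last term is negligible once $T\ge\log_2(2+n\|\beta\|_\Sigma^2/\sigma^2)$. One can take $\tilde\Sigma$ to be the empirical covariance of $O((d+\log(1/\delta))/\sin^2\theta)$ unlabeled samples.

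**Model 1.5 (Slightly decorrelated design).** An adversary chooses any $\Sigma_0\succ0$ and any $k$-sparse $\beta$. The covariances between $\operatorname{supp}(\beta)$ and its complement are then multiplied by $0.99$. The resulting matrix $\Sigma$ is the covariance of the rows, and is given to the learner.

A random rotation destroys the correlations between the two sides, whereas this model reduces them by one percent. Still $\cos\theta\le0.99$, so Corollary 1.4 gives the fast rate for every choice of the adversary.

Our last result concerns wide designs with no side information. Following [Buh25], we say that $X$ satisfies $(s,S,\rho)$-*restricted normalized orthogonality* (RNO) if $|\langle u,v\rangle|\le\rho\|u\|\|v\|$ whenever $u$ is a combination of at most $s$ columns in $S$ and $v$ is a combination of at most $s$ columns in $S^c$.

**Theorem 1.6 (RNO alone suffices).** *Let $k\ge1$ and $\rho\in[0,1)$, and put*
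$$L=(1-\rho^2)^{-1/2},\qquad p=\lceil2\log_2(2k)\rceil,\qquad Q=(4L)^{p^2}.$$
*In model (1), suppose that $\operatorname{supp}(\beta)\subseteq S$, that $|S|\le k$, and that $X$ satisfies $(s,S,\rho)$-RNO with $s\ge Q^3$. Then a polynomial-time algorithm, given $X,y,k,\rho,\sigma,\delta$, has prediction error at most $C\sigma^2Q^3\log(4d/\delta)/n$ with probability at least $1-\delta$.*

For constant $\rho$ and $k\ge2$ we have $Q=k^{O(\log k)}$. Suppose a uniformly random rotation is applied to the columns in $S$ of any fixed matrix. Then $(s,S,0.02)$-RNO holds with high probability once $n\ge Cs\log d$ [Buh25]. Theorem 1.6 therefore gives a guarantee for these designs that is free of $\lambda_{\min}$.

### 1.2 Our framework: multipliers

Our estimator searches for the projection $P_S$, and not for the vector $\beta$. All such projections lie in one linear space of commuting matrices.

**Definition 1.7 (Multipliers).** A *multiplier* of $X$ is a matrix $A\in\mathbb R^{n\times n}$ that vanishes on $V_{[d]}^\perp$ and satisfies $AX=X\operatorname{diag}(x)$ for some $x\in\mathbb R^d$. The multipliers form a commutative algebra $\mathcal A$ of dimension $m\le d$. Fix a basis $F_1,\dots,F_m$ of $\mathcal A$ that is orthonormal for the Frobenius inner product, and define
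$$W=\Big(I+\sum_{i=1}^mF_iF_i^\top\Big)^{1/2},\qquad \|A\|_\star^2=\|AW\|_F^2=\|A\|_F^2+\sum_{i=1}^m\|AF_i\|_F^2 .$$

We relax the identity $P_S^2=P_S$ by asking that it hold on average.

**Definition 1.8 (The estimator).** Fix $\Lambda>0$. Among all distributions over multipliers $A$ with finite second moments, solve
$$\text{minimize}\quad\tilde{\mathbb E}\big[\|y-Ay\|^2+\Lambda\|A\|_\star^2\big]\qquad\text{subject to}\quad\tilde{\mathbb E}[A^2]=\tilde{\mathbb E}[A].\tag{4}$$
Here $\tilde{\mathbb E}$ averages over $A$, with $y$ held fixed. Output any $\hat\beta$ with $X\hat\beta=\tilde{\mathbb E}[A]\,y$.

To see that this takes polynomial time, write $A=\sum_ic_iF_i$. The objective and the constraint are linear in the moment matrix $\tilde{\mathbb E}[(1,c)(1,c)^\top]$. Every positive semidefinite matrix with top-left entry $1$ is such a moment matrix, as one sees by taking $c$ Gaussian. So (4) is a semidefinite program of size $m+1$, and the penalty ensures that its minimum is attained. When the columns of $X$ are orthonormal, it reduces to hard thresholding.

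Theorem 1.2 rests on two properties of $\|\cdot\|_\star$. First, the projections we compete with have small norm.

**Lemma 1.9 (Projections have small norm).** *If $\theta_S(X)>0$, then $P_S\in\mathcal A$ and $\|P_S\|_\star^2\le2|S|/\sin^2\theta_S(X)$.*

Second, the square of a multiplier with small norm cannot fit the noise. This holds for every design.

**Proposition 1.10 (Squares do not fit the noise).** *There is an absolute constant $C_0$ with the following property. Let $y=\mu+w$ be as in Theorem 1.2, let $\eta\in(0,1]$, and put $\ell=\log(4d/\delta)$. With probability at least $1-\delta/2$, every $D\in\mathcal A$ satisfies*
$$|\langle w,D^2y\rangle|\le\eta\|Dy\|^2+\frac{C_0\sigma^2\ell}{\eta}\|D\|_\star^2 .$$

### 1.3 Discussion: scope of the results

Corollary 1.3 is vacuous when the columns outside $S$ span $\mathbb R^n$. It therefore does not subsume the RE condition, and wide designs need Corollary 1.4 or Theorem 1.6.

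Some loss is probably unavoidable for wide designs. Assuming that negative-spike sparse PCA is hard, efficient algorithms need nearly $k^2$ samples when $\Sigma$ is unknown [BDT24, KKMR24]. In the basic reduction of those papers, the relevant covariates are independent of the others, so $\theta=\pi/2$. Under that assumption, the input $\tilde\Sigma$ cannot be removed from Corollary 1.4.

We do not know whether $Q$ in Theorem 1.6 can be made polynomial in $k$. We also do not claim that the dependence on $\theta$ is optimal, or that $\hat\beta$ is sparse.

### 1.4 Related work

The closest earlier algorithm is the cluster group Lasso [BRvdGZ13]. It tolerates collinearity inside clusters, but its guarantee asks for canonical correlations between clusters of order one over the number of active clusters. Preconditioning and feature adaptation handle ill-conditioned covariances with low treewidth, few outlying eigenvalues, or few latent factors [KKMR21, KKMR23, KKMR24]. Chandrasekaran, Meka and Stavropoulos [CMS25] allow any design, but require a random support and obtain a rate of order $1/\sqrt n$. We are not aware of an earlier polynomial-time fast rate under a constant angle alone. The condition-number lower bounds of [ZWJ14, LMW26] concern estimators with sparse output.

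Several of our ingredients are borrowed. Rescaling least squares coefficients is the idea of Breiman's garrote [Bre95]. Oracle inequalities for keep-or-kill rules in orthonormal bases are due to Donoho and Johnstone [DJ94]. Program (4) uses the standard semidefinite relaxation of Boolean variables [GW95]. Structure-blind denoising [JN09, OHJN16] fits a filter from a commuting family by convex optimization, and also exploits squares of filters. There the Fourier transform controls the noise, whereas our multipliers have an arbitrarily ill-conditioned eigenbasis. The proof of Theorem 1.6 follows the cluster-then-regress plan of [BRvdGZ13] with a different merging rule, and uses a fractional form of the halving argument of [WY16].

### 1.5 Organization

Section 2 explains the ideas. Sections 3 and 4 prove Lemma 1.9 and Proposition 1.10, and Section 5 deduces Theorem 1.2. Section 6 proves Theorem 1.6. The appendices contain the concentration bounds and the proof of Corollary 1.4.

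## 2 Techniques

Let $P=P_S$, let $A$ be drawn from the solution of (4), and put $D=A-P$. As in any analysis of penalized least squares, the task is to bound the noise term $\tilde{\mathbb E}\langle w,Dy\rangle$.

**Attempt via the penalty alone.** This term is linear in $D$, and a quadratic penalty controls a linear function poorly in high dimension. Already for an orthonormal design with $\mu=0$, the supremum of $\langle w,Dw\rangle$ over $\|D\|_\star\le1$ has order $\sigma^2\sqrt d$.

**Passing to squares.** The constraint in (4) implies
$$\tilde{\mathbb E}[D]=\tilde{\mathbb E}[D^2]+2P\,\tilde{\mathbb E}[D].$$
The last term has range in the fixed low-dimensional space $V_S$, so it is harmless. What remains is a quadratic form in $D$, which is governed by the operator norm of a random matrix. In the orthonormal example, that norm is at most $\max_iw_i^2=O(\sigma^2\log d)$.

**Ill-conditioned designs.** In general, the multipliers can concentrate on a few output directions. Take the columns $e_0$ and $e_0+\tau e_i$ for $1\le i<d$. As $\tau\to0$, every matrix $e_0a^\top$ with $a\perp e_0$ becomes a limit of multipliers. Then $\|Dw\|$ can have order $\sigma\sqrt d\,\|D\|_F$.

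The matrix $W$ is large precisely in such directions. We factor $D^2=(DW)(W^{-1}D)$. The right factor no longer amplifies the noise, and the left factor is what the penalty charges for. The charge for $P$ is small because the space $P\mathcal A$ has dimension at most $|S|$.

**The role of commutativity.** The norm of a Gaussian matrix is controlled by two variance parameters, one for rows and one for columns. The factorization bounds only one of them. Since multipliers commute, our matrix is symmetric, so the two parameters coincide.

## 3 Proof that projections have small norm

*Proof of Lemma 1.9.* Write $P=P_S$ and $\theta=\theta_S(X)$. We have $PX=X\operatorname{diag}(1_S)$, so $P\in\mathcal A$. The rank of $P$ is at most $|S|$, and $\|P\|\le1/\sin\theta$. Hence $\|P\|_F^2\le|S|/\sin^2\theta$.

Now consider the linear map $A\mapsto PA$ on the Euclidean space $(\mathcal A,\|\cdot\|_F)$. Its operator norm is at most $\|P\|$. If $AX=X\operatorname{diag}(x)$, then $PA$ is determined by $x_S$, so the map has rank at most $|S|$. Its squared Hilbert–Schmidt norm, which equals $\sum_i\|PF_i\|_F^2$, is therefore at most $|S|/\sin^2\theta$. Adding the two bounds proves the lemma. ∎

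## 4 Proof that squares do not fit the noise

Multipliers vanish on $V_{[d]}^\perp$ and take values in $V_{[d]}$. After projecting $w$ and $\mu$ onto $V_{[d]}$, we may assume that $V_{[d]}=\mathbb R^n$, so that $n\le d$. By scaling, we may assume that $\sigma=1$.

Throughout this section, $g\sim N(0,\Gamma)$ with $\Gamma\preceq I$. We write $\ell=\log(4d/\delta)$ and $\|\xi\|_{L^q}=(\mathbb E|\xi|^q)^{1/q}$. All suprema range over non-zero $D\in\mathcal A$.

**Lemma 4.1.** *Let $\xi_1(g)=\sup_D\|W^{-1}Dg\|/\|D\|_\star$. Then $\|\xi_1(g)\|_{L^q}\le C\sqrt q$ for all $q\ge\ell$.*

*Proof.* Let $Z$ be the $n\times m$ matrix with columns $W^{-1}F_ig$. Since $\|D\|_F\le\|D\|_\star$, we have $\xi_1(g)\le\|Z\|$. By the definition of $W$,
$$\mathbb E ZZ^\top=W^{-1}\Big(\sum_iF_i\Gamma F_i^\top\Big)W^{-1}\preceq W^{-1}(W^2-I)W^{-1}\preceq I.$$
For $c\in\mathbb R^m$ and $D=\sum_ic_iF_i$, we have
$$\mathbb E\|Zc\|^2\le\|W^{-1}D\|_F^2\le\|D\|_F^2=\|c\|^2,$$
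so $\mathbb EZ^\top Z\preceq I$. Now apply Fact A.1. ∎

**Lemma 4.2.** *For a fixed $v\in\mathbb R^n$, let*
$$\xi_2(g,v)=\sup_D\frac{|\langle g,D^2v\rangle|}{\|D\|_\star^2+\|W^{-1}Dv\|^2}.$$
*Then $\|\xi_2(g,v)\|_{L^q}\le C\sqrt q$ for all $q\ge\ell$.*

*Proof.* The denominator is a positive definite quadratic form on $\mathcal A$. Let $B_1,\dots,B_m$ be an orthonormal basis for it. Put $D_c=\sum_ic_iB_i$, and let $U$ be the matrix with columns $W^{-1}B_iv$. By construction,
$$\|D_cW\|_F^2+\|Uc\|^2=\|c\|^2\qquad\text{for all }c\in\mathbb R^m.\tag{5}$$
In particular $\|U\|\le1$.

Define the Gaussian matrix $M$ by $M_{ij}=\langle g,B_jB_iv\rangle$. It is symmetric because the $B_i$ commute. Moreover $c^\top Mc=\langle g,D_c^2v\rangle$, so $\xi_2(g,v)=\|M\|$. Since $(Mc)_i=\langle g,D_cB_iv\rangle$, equation (5) gives
$$\mathbb E\|Mc\|^2\le\sum_i\|D_cB_iv\|^2=\|D_cWU\|_F^2\le\|D_cW\|_F^2\,\|U\|^2\le\|c\|^2 .$$
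Thus $\mathbb EMM^\top=\mathbb EM^\top M\preceq I$, and Fact A.1 applies. ∎

**Lemma 4.3.** *Let $\xi_3(g)=\sup_D|\langle g,D^2g\rangle|/\|D\|_\star^2$. Then $\|\xi_3(g)\|_{L^\ell}\le C\ell$.*

*Proof.* The mean of the quadratic form is small:
$$|\mathbb E\langle g,D^2g\rangle|=|\operatorname{tr}(D^2\Gamma)|\le\|D\|_F\|D\Gamma\|_F\le\|D\|_\star^2.$$

Let $g'$ be an independent copy of $g$. Then $a=(g+g')/\sqrt2$ and $b=(g-g')/\sqrt2$ are also independent copies of $g$, and
$$\langle g,D^2g\rangle-\langle g',D^2g'\rangle=\langle a,D^2b\rangle+\langle b,D^2a\rangle .$$
Let $\zeta=\sup_D|\langle a,D^2b\rangle|/\|D\|_\star^2$. Jensen's inequality over $g'$ gives $\|\xi_3(g)\|_{L^\ell}\le1+2\|\zeta\|_{L^\ell}$.

Taking $v=b/\sqrt\ell$ in the definition of $\xi_2$, we get
$$\zeta\le\sqrt\ell\;\xi_2(a,b/\sqrt\ell)\,\Big(1+\frac{\xi_1(b)^2}{\ell}\Big).$$
Apply Lemma 4.2 conditionally on $b$, and then Lemma 4.1 with $q=2\ell$. This gives
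$$\|\zeta\|_{L^\ell}\le C\ell\,\Big(1+\frac{\|\xi_1(b)\|_{L^{2\ell}}^2}{\ell}\Big)\le C\ell.\qquad∎$$

*Proof of Proposition 1.10.* By Markov's inequality, a random variable exceeds $e^2$ times its $L^\ell$ norm with probability at most $e^{-2\ell}\le\delta/16$. So there is an absolute constant $C_1$ such that, for any fixed $t>0$, with probability at least $1-\delta/2$,
$$\xi_1(w)\le C_1\sqrt\ell,\qquad\xi_2(w,t\mu)\le C_1\sqrt\ell,\qquad\xi_3(w)\le C_1\ell .$$
Choose $t=\eta/(2C_1\sqrt\ell)$. On this event, every $D\in\mathcal A$ satisfies
$$|\langle w,D^2\mu\rangle|\le\frac{C_1\sqrt\ell}{t}\Big(\|D\|_\star^2+t^2\|W^{-1}D\mu\|^2\Big)=\frac{2C_1^2\ell}{\eta}\|D\|_\star^2+\frac\eta2\|W^{-1}D\mu\|^2 .$$
Since $\mu=y-w$ and $\|W^{-1}\|\le1$,
$$\|W^{-1}D\mu\|^2\le2\|Dy\|^2+2C_1^2\ell\|D\|_\star^2 .$$
Finally, $|\langle w,D^2w\rangle|\le C_1\ell\|D\|_\star^2$. Together these bounds prove the proposition with $C_0=3C_1^2+C_1$. ∎

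## 5 Proof of main result

*Proof of Theorem 1.2.* Put $\ell=\log(4d/\delta)$ and $\eta=\varepsilon/32$. Run the estimator of Definition 1.8 with $\Lambda=4C_0\sigma^2\ell/\eta$. Let $S$ attain the minimum in the theorem, and let $P=P_S$. This choice does not depend on $w$.

Apply Fact A.1 to $Pw$ and $P^\top w$, which are Gaussian vectors in a space of dimension at most $d$. With probability at least $1-\delta/2$,
$$\|Pw\|^2+\|P^\top w\|^2\le C\sigma^2\ell\,\|P\|_F^2.\tag{6}$$
Assume that (6) and the conclusion of Proposition 1.10 both hold.

Let $A$ be drawn from the optimal distribution in (4), and set
$$D=A-P,\qquad a^2=\tilde{\mathbb E}\|Ay-\mu\|^2,\qquad b^2=\|Py-\mu\|^2 .$$
By Jensen's inequality, $\|X\hat\beta-\mu\|^2\le a^2$. It remains to bound $a^2$.

The point mass at $P$ is feasible for (4). Comparing objective values and substituting $y=\mu+w$ gives
$$a^2+\Lambda\,\tilde{\mathbb E}\|A\|_\star^2\le b^2+\Lambda\|P\|_\star^2+2\,\tilde{\mathbb E}\langle w,Dy\rangle.\tag{7}$$
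Using $AP=PA$, $P^2=P$ and the constraint in (4),
$$\tilde{\mathbb E}[D^2]=\tilde{\mathbb E}[A-2PA+P]=(I-2P)\,\tilde{\mathbb E}[D].$$
Therefore
$$
\begin{aligned}
2\,\tilde{\mathbb E}\langle w,Dy\rangle&=2\,\tilde{\mathbb E}\langle w,D^2y\rangle+4\,\tilde{\mathbb E}\langle P^\top w,Dy\rangle\\
&\le4\eta\,\tilde{\mathbb E}\|Dy\|^2+\frac\Lambda2\,\tilde{\mathbb E}\|D\|_\star^2+\frac2\eta\|P^\top w\|^2 .
\end{aligned}
$$
Here we applied Proposition 1.10 to the first term, and $4\langle u,v\rangle\le\frac2\eta\|u\|^2+2\eta\|v\|^2$ to the second.

We have $\tilde{\mathbb E}\|Dy\|^2\le2a^2+2b^2$ and $\|D\|_\star^2\le2\|A\|_\star^2+2\|P\|_\star^2$. When we substitute into (7), the terms $\Lambda\,\tilde{\mathbb E}\|A\|_\star^2$ cancel, leaving
$$(1-8\eta)\,a^2\le(1+8\eta)\,b^2+2\Lambda\|P\|_\star^2+\frac2\eta\|P^\top w\|^2 .$$
Next,
$$b^2\le(1+\eta)\|\mu-P\mu\|^2+(1+1/\eta)\|Pw\|^2.$$
For $\eta\le1/32$ we have $(1+8\eta)(1+\eta)\le(1+32\eta)(1-8\eta)$. Combining these bounds with (6),
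$$a^2\le(1+\varepsilon)\|\mu-P\mu\|^2+\frac{C\sigma^2\ell}{\varepsilon}\|P\|_\star^2 .$$
Lemma 1.9 completes the proof. ∎

## 6 Proof that RNO alone suffices

Assume the hypotheses of Theorem 1.6, and put $\eta=1/(8Q)$. The projection $P_S$ need not exist, but RNO supplies an approximate one. Call a vector a *decoy* if it is a combination of at most $k$ columns in $S^c$.

**Lemma 6.1.** *There is a matrix $A$ with $\|A\|\le L$ such that $Av=v$ for all $v\in V_S$, and $\|Au\|\le\eta\|u\|$ for all decoys $u$.*

*Proof.* Let $U$ be spanned by at most $s/k$ decoys. For $v\in V_S$ and $u\in U$, RNO gives $\|v+u\|^2\ge(1-\rho^2)\|v\|^2$. So there is a map $A_U$ that is the identity on $V_S$ and vanishes on $U$ and on $(V_S+U)^\perp$. It satisfies $\|A_U\|\le L$ and $\|A_U\|_F^2\le kL^2$.

Start with $U=\{0\}$. While some unit decoy $u$ has $\|A_Uu\|>\eta$, replace $U$ by $U'=U+\mathbb Ru$. The difference $A_{U'}-A_U$ vanishes on $V_S+U$, and $A_U$ vanishes on the orthogonal complement of that space. Hence
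$$\|A_{U'}\|_F^2-\|A_U\|_F^2=\|A_{U'}-A_U\|_F^2\ge\|A_Uu\|^2>\eta^2 .$$
Since $Q\ge256k^2L^2$, we have $s/k\ge kL^2/\eta^2+1$. The process therefore stops within $kL^2/\eta^2$ steps, with RNO applicable throughout. The final $A_U$ has the required properties. ∎

**The merging procedure.** We maintain a family $\mathcal B$ of disjoint subsets of $[d]$, called *blocks*, starting from the singletons. For a block $c$, let $\Pi_c$ be the orthogonal projection onto $V_c$. Call $x\in[0,1]^{\mathcal B}$ *admissible* if some matrix $A$ satisfies
$$\|A\|\le2L,\qquad\|I-A\|\le2L,\qquad\|(A-x_cI)\Pi_c\|\le\eta\quad\text{for all }c\in\mathcal B.$$
If $x$ is admissible, so is $1-x$. Two blocks $a,b$ are *separable* if some admissible $x$ has $x_a=1$ and $x_b=0$. This is a semidefinite feasibility problem.

While there are two distinct blocks that are not separable, replace them by their union, and discard the union if it has more than $k$ elements. This ends within $d$ merges.

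Throughout the procedure, $S$ is a union of blocks. Indeed, as long as this holds, Lemma 6.1 shows that the indicator of the blocks in $S$ is admissible. So no block in $S$ is merged with a block outside $S$. No block in $S$ is discarded either, since $|S|\le k$.

From now on, $\mathcal B$ is the final family. For a tuple $z=(z_c)_{c\in\mathcal B}$ with $z_c\in V_c$, write
$$\bar z=\sum_cz_c,\qquad\|z\|_1=\sum_c\|z_c\|,\qquad\|z\|_\infty=\max_c\|z_c\|.$$
Let $z_S$ and $z_{S^c}$ be the restrictions of $z$ to the blocks inside and outside $S$.

**Lemma 6.2.** *Every such tuple satisfies $\|z_S\|_1\le Q\|\bar z\|+\frac18\|z\|_1$.*

*Proof.* Define $N(z)=\|\bar z\|+\eta\|z\|_1$. If $x$ is admissible with witness $A$, then
$$\sum_cx_cz_c=A\bar z-\sum_c(A-x_cI)z_c.$$
Writing $xz=(x_cz_c)_c$, it follows that
$$N(xz)\le2L\|\bar z\|+2\eta\|z\|_1\le2L\,N(z).\tag{8}$$

First let $z\ne0$ be supported on at most $k$ blocks. Define the potential
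$$\phi(z)=\sum_c\big(\|z_c\|/\|z\|_\infty\big)^{1/p}\in[1,k].$$
Let $a$ be a block with $\|z_a\|=\|z\|_\infty$. If every other block has norm at most $\|z\|_\infty/(2k)$, then $\|z\|_\infty\le2\|\bar z\|\le2N(z)$, and we stop.

Otherwise, pick $b\ne a$ with $\|z_b\|>\|z\|_\infty/(2k)$, and an admissible $x$ with $x_a=1$ and $x_b=0$. Put $z'=x^pz$ and $z''=(1-x)^pz$. Both have $\ell_\infty$-norm at least $\|z\|_\infty/(2k)$, and
$$\sum_c\|z'_c\|^{1/p}+\sum_c\|z''_c\|^{1/p}=\sum_c\|z_c\|^{1/p}.$$
So one of them has potential at most $\frac12(2k)^{1/p}\phi(z)\le\phi(z)/\sqrt2$. Replace $z$ by that one and repeat.

The process stops within $2\log_2k\le p-2$ steps. Each step divides $\|z\|_\infty$ by at most $2k\le2^p$. By (8), it multiplies $N(z)$ by at most $(2L)^p$. The original tuple therefore satisfies
$$\|z\|_1\le k\|z\|_\infty\le2k\,(4L)^{p(p-2)}N(z)\le(4L)^{p(p-1)}N(z).$$

For a general $z$, apply this bound to $z_S$. The indicator of $S$ is admissible, so (8) gives $N(z_S)\le2L\,N(z)$. Hence $\|z_S\|_1\le Q\,N(z)$, which is the claim. ∎

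*Proof of Theorem 1.6.* Run the merging procedure, which does not look at $y$. Put $\ell=\log(4d/\delta)$ and $\lambda=2\sigma(\sqrt k+\sqrt{2\ell})$. Let $\hat z$ minimize the group Lasso objective $\frac12\|y-\bar z\|^2+\lambda\|z\|_1$, and output $\hat\beta$ with $X\hat\beta=\sum_c\hat z_c$.

Since $S$ is a union of blocks, $X\beta=\sum_cz^*_c$ for a tuple $z^*$ supported on the blocks in $S$. Let $\Delta=\hat z-z^*$. By Fact A.2 and a union bound, with probability at least $1-\delta$ we have $\|\Pi_cw\|\le\lambda/2$ for all blocks $c$. Comparing the objective at $\hat z$ and at $z^*$ then gives
$$\|\bar\Delta\|^2\le\lambda\|\Delta\|_1+2\lambda\big(\|z^*\|_1-\|\hat z\|_1\big)\le3\lambda\|\Delta_S\|_1-\lambda\|\Delta_{S^c}\|_1 .$$
In particular $\|\Delta\|_1\le4\|\Delta_S\|_1$, so Lemma 6.2 gives $\|\Delta_S\|_1\le2Q\|\bar\Delta\|$. Hence $\|\bar\Delta\|\le6\lambda Q$. Since $k\le Q$, we conclude that $\|X\hat\beta-X\beta\|^2\le C\sigma^2Q^3\ell$. ∎

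## A Concentration bounds

**Fact A.1 (Matrix Gaussian series, [Tro12, Theorem 1.5]).** *Let $Z$ be a $d_1\times d_2$ matrix with centered, jointly Gaussian entries. Suppose that $\mathbb EZZ^\top\preceq\nu^2I$ and $\mathbb EZ^\top Z\preceq\nu^2I$. Then, for all $t\ge0$,*
$$\mathbb P(\|Z\|>\nu t)\le(d_1+d_2)e^{-t^2/2}.$$
*Integrating this tail gives $(\mathbb E\|Z\|^q)^{1/q}\le C\nu\sqrt q$ for all $q\ge\max\{1,\log(d_1+d_2)\}$.*

**Fact A.2 ([Wai19, Chapter 2]).** *Let $g\sim N(0,I_m)$. Then $\mathbb P(\|g\|>\sqrt m+t)\le e^{-t^2/2}$ for $t\ge0$, and $\mathbb P\big(\big|\|g\|^2/m-1\big|>t\big)\le2e^{-mt^2/8}$ for $t\in(0,1)$.*

## B Deferred proofs

*Proof of Corollary 1.4.* We use the standard scheme that alternates a gradient step on fresh samples with a denoising step. Put $\kappa=(\sin\theta)/100$ and $\tilde X=\tilde\Sigma^{1/2}$. By (3),
$$\sin^2\theta_S(\tilde X)\ge\frac{1-\kappa}{1+\kappa}\sin^2\theta\ge\tfrac12\sin^2\theta .$$
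In particular, the projection $P_S$ of the design $\tilde X$ satisfies $\|I-P_S\|\le3/\sin\theta$.

*The algorithm.* Take $T$ disjoint batches of samples, where batch $t$ has size
$$n_t=\Big\lfloor\frac n{2T}+\frac n6\Big(\frac23\Big)^{T-t}\Big\rfloor.$$
These sizes sum to at most $n$, and $n_t\ge\max\{n/(4T),\ \frac n6(2/3)^{T-t}\}$. Start from $\beta_0=0$. In round $t$, use batch $(X^{(t)},y^{(t)})$ to compute
$$r=y^{(t)}-X^{(t)}\beta_{t-1},\qquad\tilde y=\tilde X\beta_{t-1}+\frac1{n_t}\tilde X^{-1}X^{(t)\top}r,\qquad\tau^2=\frac{2\|r\|^2}{n_t^2}.$$
Let $\beta_t$ be the output of Theorem 1.2 on $(\tilde X,\tilde y)$, with noise level $\tau$, with $\varepsilon=1$, and with failure probability $\delta/(2T)$. Output $\beta_T$.

*One round.* Condition on the earlier batches. Put
$$\Delta=\beta-\beta_{t-1},\qquad\nu^2=\sigma^2+\|\Delta\|_\Sigma^2,\qquad\chi=\frac{\|r\|^2}{n_t\nu^2}.$$
Then $r\sim N(0,\nu^2I)$. By Fact A.2 and the assumption on $n$, we have $|\chi-1|\le\kappa$ except with probability $\delta/(2T)$. Condition on such an $r$.

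Given $r$, the rows of $X^{(t)}$ are independent Gaussians. Row $i$ has mean $r_i\Sigma\Delta/\nu^2$ and covariance at most $\Sigma\preceq2\tilde\Sigma$. Hence $\tilde y$ is Gaussian, with covariance at most $\tau^2I$ and mean
$$\mu=\tilde X\beta+e,\qquad e=\big(\chi\,\tilde X^{-1}\Sigma\tilde X^{-1}-I\big)\tilde X\Delta .$$
We have
$$\|e\|\le3\kappa\|\tilde X\Delta\|,\qquad\|\mu-P_S\mu\|=\|(I-P_S)e\|\le\frac{3\|e\|}{\sin\theta},\qquad\tau^2\le\frac{4(\sigma^2+2\|\tilde X\Delta\|^2)}{n_t}.$$
By Theorem 1.2, except with probability $\delta/(2T)$,
$$
\begin{aligned}
\|\tilde X(\beta_t-\beta)\|^2&\le2\|\tilde X\beta_t-\mu\|^2+2\|e\|^2\le\frac{38\|e\|^2+C\tau^2k\ell}{\sin^2\theta}\\
&\le\frac12\|\tilde X(\beta_{t-1}-\beta)\|^2+\frac{C\sigma^2k\ell}{n_t\sin^2\theta}.
\end{aligned}
$$
The last step uses that $n_t$ is at least a sufficiently large constant times $k\ell/\sin^2\theta$.

*Conclusion.* With probability at least $1-\delta$, this recursion holds in all rounds. Since $\sum_t2^{-(T-t)}/n_t\le24/n$, it gives
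$$\|\beta_T-\beta\|_{\tilde\Sigma}^2\le2^{-T}\|\beta\|_{\tilde\Sigma}^2+\frac{C\sigma^2k\ell}{n\sin^2\theta}.$$
Passing from $\tilde\Sigma$ to $\Sigma$ costs a factor of at most $(1+\kappa)/(1-\kappa)\le2$. ∎
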